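# Counting extreme points in the moment problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under $d$ moment constraints, the finitely atomic extreme points are the measures whose atoms have affinely independent constraint vectors. We ask how common they are. Draw $d+1$ points from a probability measure $\mu$, weighting each outcome by the volume of the simplex spanned by its constraint vectors. We prove that these points carry an extreme point with the moments of $\mu$ with probability at least $2^{-d}$. The measurable space is arbitrary, and the constraints need only be integrable and nondegenerate. The constant is optimal in every dimension, even if the moments may be chosen freely. For other moments, the bound is multiplied by a measure of symmetry of a zonoid. Dually, the $k$-dimensional faces obtained by confining the atoms to a finite set have at most $2^k$ extreme points on average over the moments, whatever the number of constraints. We characterize equality. Both results rest on an inequality between the cones and the zonotope of a vector configuration, which we prove by computing the rank of a matrix of generating functions.

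## 1. Introduction

A generalized moment problem minimizes an integral functional over the convex set $G(\mathbf q)$ of probability measures under which a given map $\mathbf p\colon X\to\mathbb R^d$ has mean $\mathbf q$. Henrion, Kružík and Weis [12, Theorem 4.21], extending work of Weizsäcker and Winkler (see [20]), showed that the infimum is unchanged if one admits only finitely atomic measures whose atoms have affinely independent images under $\mathbf p$. These measures are extreme points of $G(\mathbf q)$. In the conclusion of [12] it is suggested that grid-based algorithms should exploit this restriction.

An affinely independent support need not carry any measure with the prescribed moments. It does so exactly when $\mathbf q$ lies in the simplex spanned by its constraint vectors, and we then call it *feasible*. In this paper, we ask what share of the affinely independent supports is feasible.

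Plain counting gives no lower bound. Let $d+1$ points be drawn independently from an absolutely continuous measure on $\mathbb R^d$. Their simplex contains $\mathbf q$ with probability $2^{-d}$ if the measure is symmetric about $\mathbf q$, by Wendel's theorem [19], and with probability at most $2^{-d}$ in general, by Wagner and Welzl [18]. The probability can be arbitrarily small even if $\mathbf q$ is the mean. Bárány's selection lemma [2] provides some other point for which it exceeds a positive constant, but that constant is at most $(d+1)!/(d+1)^{d+1}$ [7].

We weight each support by the volume of its simplex, which is the Lebesgue measure of the set of moments for which it is feasible. This reverses the Wagner–Welzl inequality: at the mean, the feasible share is *at least* $2^{-d}$.

Section 2 contains the underlying inequality for finite vector configurations, and its equality case. A special case for graphs is known [1], and another is implicit in the theory of hypergeometric systems [4]. Remark 2.7 explains these connections.

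Section 3 fixes the moments and draws the support at random. We bound the feasible share from below for every $\mathbf q$ (Theorem 3.3), and we show that neither the constant nor the choice of weight can be improved.

Section 4 fixes a finite grid and draws the moments at random. The measures on the grid form a face of $G(\mathbf q)$. On average, this face has no more extreme points than a cube of the same dimension (Theorem 4.3). The concluding Section 5 lists what remains open.

### Contribution

- proving a sharp inequality between the cones and the zonotope of an arbitrary vector configuration, and determining equality when the vectors sum to zero (Remark 2.7)
- proving that the volume-weighted share of feasible supports is at least $2^{-d}$ at the mean, with an extension to all moment vectors (Theorem 3.3)
- showing that $2^{-d}$ is the exact constant of the volume-weighted selection lemma in every dimension (Remark 3.7)
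- bounding the average number of extreme points of a $k$-dimensional face by $2^k$, with all cases of equality (Remark 4.6)

## 2. Cones and zonotopes

We bound from below the total volume of those bases of a vector configuration whose cone contains a given vector. Apart from standard convex geometry, the proof uses only Brion's theorem.

**Definition 2.1.** Let $k\ge1$ and let $b=(b_1,\dots,b_n)$ be a list of vectors in $\mathbb R^k$. For a $k$-element set $S\subset\{1,\dots,n\}$, let $D_S:=|\det(b_i:i\in S)|$. We call $S$ a *basis* if $D_S>0$, and we write $\operatorname{cone}S$ for the set of nonnegative combinations of the $b_i$, $i\in S$. Let
$$
w_b(v):=\sum_{S:\ v\in\operatorname{cone}S}D_S,\qquad Z(b):=[0,b_1]+\dots+[0,b_n].
$$
A vector $v$ is *generic* if it does not lie in the linear span of fewer than $k$ of the $b_i$. The list $b$ is *balanced* if $\sum_i b_i=0$. It is *quasi-symmetric* if, for every line through the origin, the $b_i$ on that line sum to zero.

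The zonotope $Z=Z(b)$ satisfies $-Z=Z-\sum_i b_i$. Its volume is [16]
$$
\operatorname{vol}Z=\sum_S D_S. \tag{2.1}
$$

**Lemma 2.2.**

1. The function $(y_1,\dots,y_k,v)\mapsto|\det(y_1,\dots,y_k)|\,1\{v\in\operatorname{cone}(y_1,\dots,y_k)\}$ is upper semicontinuous. Hence so is $(b,v)\mapsto w_b(v)$.
2. The function $Z\mapsto\operatorname{vol}(Z\cap-Z)$ is continuous on nonempty compact convex sets in the Hausdorff metric.

*Proof.* (1) The function is continuous at points where the determinant vanishes. Near any other point, the coordinates of $v$ in the basis $y_1,\dots,y_k$ are continuous, and their nonnegativity is a closed condition.

(2) If $Z_j\to Z$, then the indicator functions converge outside the boundary of $Z$, which is a null set. Dominated convergence applies. ∎

We quote the following from [3, Sections VIII.3–4], see also [6]. The *tangent cone* of a polyhedron at a vertex is obtained by dropping the inequalities that are strict at this vertex.

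**Theorem (Brion).** *Let $\Pi\subset\mathbb R^n$ be a nonempty rational polyhedron that contains no line. The series $\sum_{m\in\Pi\cap\mathbb Z^n}z^m$ converges absolutely on a nonempty open subset of $(\mathbb C\setminus\{0\})^n$. On the interior of its domain of absolute convergence, its sum is a rational function of $z=(z_1,\dots,z_n)$. This rational function is the sum of the corresponding rational functions of the tangent cones at the vertices of $\Pi$.*

**Proposition 2.3 (Lattice points).** *Let $b_1,\dots,b_n\in\mathbb Z^k$, and let $W\subset\mathbb Z^k$ be a finite set with $W-W\subset\operatorname{int}Z(b)$. Then $|W|\le w_b(v)$ for every $v\in\mathbb R^k$.*

*Proof.* We may assume $W\neq\emptyset$, so that $0\in\operatorname{int}Z(b)$. By Lemma 2.2 (1), we may also assume that $v$ is generic and rational. Let $B$ be the $k\times n$ matrix with columns $b_i$. For $a\in\mathbb Z^k$ and a basis $S$, consider the rational functions given by the series
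$$
F(a):=\sum_{\substack{m\in\mathbb Z^n,\ Bm=a\\ m_i\ge0\ \text{for all }i}}z^m,
\qquad
F_S(a):=\sum_{\substack{m\in\mathbb Z^n,\ Bm=a\\ m_i\ge0\ \text{for }i\notin S}}z^m .
$$
Both sums range over the lattice points of a rational polyhedron without lines. We first show that
$$
F(a)=\sum_{S:\ v\in\operatorname{cone}S}F_S(a),\qquad a\in W-W. \tag{2.2}
$$

Let $a\in W-W$. Then $-a$ lies in $\operatorname{int}Z(b)=B((0,1)^n)$. Hence there are a rational $\epsilon>0$ and a rational $\theta\in(0,1)^n$ with $B\theta=\epsilon v-a$. The polyhedron
$$
\Pi:=\{m\in\mathbb R^n: Bm=a,\ m_i\ge-\theta_i\text{ for all }i\}
$$
is the translate by $-\theta$ of $\{y\ge0:By=\epsilon v\}$. It is nonempty because $0\in\operatorname{int}Z(b)$. Since $v$ is generic, its vertices correspond bijectively to the bases $S$ with $v\in\operatorname{cone}S$. At the vertex belonging to $S$, exactly the inequalities with $i\notin S$ are tight. An integer is at least $-\theta_i$ if and only if it is nonnegative. So Brion's theorem for $\Pi$ is the identity (2.2).

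Now consider the matrices
$$
M:=\big(F(a-a')\big)_{a,a'\in W},\qquad M_S:=\big(F_S(a-a')\big)_{a,a'\in W}
$$
over the field of rational functions in $z$.

- *The matrix $M$ is invertible.* The series $F(a)$ is a power series that converges on the open unit polydisc. Its value at $z=0$ is one if $a=0$, and zero otherwise. So $\det M\to1$ as $z\to0$.
- *The matrix $M_S$ has rank at most $D_S$.* For $i\in S$, increasing $m_i$ by one shows that $F_S(a+b_i)=z_iF_S(a)$ for all $a\in\mathbb Z^k$. Hence two rows of $M_S$ are proportional if their indices are congruent modulo the lattice $\sum_{i\in S}\mathbb Zb_i$. This lattice has index $D_S$ in $\mathbb Z^k$.

By (2.2), the matrix $M$ is the sum of the $M_S$ with $v\in\operatorname{cone}S$. Therefore $|W|=\operatorname{rank}M\le w_b(v)$. ∎

**Theorem 2.4 (Cone inequality).** *For every list $b$ in $\mathbb R^k$, with zonotope $Z=Z(b)$, and for every $v\in\mathbb R^k$,*
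$$
w_b(v)\ge2^{-k}\operatorname{vol}(Z\cap-Z).
$$

*Proof.* First let $b$ be integral, and let $K:=\operatorname{int}(Z\cap-Z)$. The average over $t\in[0,1)^k$ of the number of lattice points in $t+\frac12K$ is $2^{-k}\operatorname{vol}K$. Choose $t$ such that $W:=\mathbb Z^k\cap(t+\frac12K)$ has at least this many points. As $K$ is convex and symmetric, $W-W\subset K$. Proposition 2.3 gives the claim.

Both sides of the inequality are positively homogeneous of degree $k$ in $b$, so it holds for rational $b$. Lemma 2.2 extends it to real $b$. ∎

The constant is attained for unbalanced lists, too. Let $b$ consist of the vectors $\alpha_ie_i$ and $-\beta_ie_i$, $i=1,\dots,k$, with $\alpha_i,\beta_i>0$. Then both sides equal $\prod_i\min(\alpha_i,\beta_i)$ for $v$ in a suitable open orthant.

To study equality for balanced lists, we need the following known fact. The case $k=2$ appears in [9, Theorem 1].

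**Lemma 2.5.** *If $b$ is balanced and spans $\mathbb R^k$, then $w_b$ is constant on the generic vectors.*

*Proof.* The nongeneric vectors form the union of the hyperplanes spanned by $k-1$ of the $b_i$. Any two generic vectors are joined by a polygonal path that crosses these hyperplanes transversally, one at a time. Suppose it crosses $H$ at $u$.

The bases whose cone is entered or left are the sets $T\cup\{j\}$, where $T$ indexes a basis of $H$ with $u\in\operatorname{cone}T$, and $b_j\notin H$. The cone is entered if $b_j$ lies on the far side of $H$, and left otherwise. For fixed $T$, the net change of $w_b$ is thus $\pm\sum_j\det(b_T,b_j)$, which is zero as $b$ is balanced. ∎

**Theorem 2.6 (Equality).** *Let $b$ be balanced and span $\mathbb R^k$, and let $v$ be generic. Then*
$$
w_b(v)\ge2^{-k}\sum_SD_S,
$$
*with equality if and only if $b$ is quasi-symmetric.*

*Proof.* Since $Z=-Z$, the inequality follows from Theorem 2.4 and (2.1). Discarding zero vectors, and replacing all vectors on a common ray by their sum, changes neither $w_b$ nor $Z$. So we assume that the $b_i$ are nonzero and lie on distinct rays.

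If $b$ is quasi-symmetric, it now consists of pairs of opposite vectors. The bases fall into groups of $2^k$ that differ only by signs. Within a group, $D_S$ is constant and exactly one cone contains $v$. Hence equality holds.

Suppose that $b$ is not quasi-symmetric. Then $k\ge2$. After renumbering and a linear change of coordinates, $b_1=e_k$, and the remaining vectors on the line $\mathbb Re_k$ sum to $-\beta e_k$ with $0\le\beta<1$. Let $\pi\colon\mathbb R^k\to\mathbb R^{k-1}$ forget the last coordinate, and put
$$
b':=(b_2,\dots,b_n),\qquad Z':=Z(b'),\qquad E:=\pi(Z').
$$
For $y\in E$, let $\ell(y)$ be the length of the chord $Z'\cap\pi^{-1}(y)$. We have $Z=Z'+[0,e_k]$ and $-Z'=Z'+e_k$. Hence
$$
\operatorname{vol}Z=\int_E(\ell+1),\qquad \operatorname{vol}(Z'\cap-Z')=\int_E(\ell-1)_+ .
$$

By Lemma 2.5, we may take $v$ so close to $e_k$ that the coefficient of $b_1$ in the expansion of $v$ is positive for every basis containing $1$. Sorting the bases according to whether they contain $1$ then gives
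$$
w_b(v)=w_{\pi b'}(\pi v)+w_{b'}(v).
$$
The list $\pi b'$ is balanced and has zonotope $E$. Applying Theorem 2.4 to both terms, we obtain
$$
2^kw_b(v)\ge\int_E\big(2+(\ell-1)_+\big)=\operatorname{vol}Z+\int_E(1-\ell)_+ .
$$

The chord over a vertex of $E$ is a translate of the sum of the segments $[0,b_i]$ with $i\ge2$ and $\pi b_i=0$. Its length is $\beta<1$. Since $\ell$ is upper semicontinuous, $\ell<1$ holds on a neighborhood of this vertex in $E$. So the last integral is positive. ∎

**Remark 2.7 (Background and summary).** The following earlier results concern balanced lists.

1. For the edge vectors of a connected Eulerian digraph, $w_b(v)$ counts rooted arborescences and $\sum_SD_S$ counts spanning trees. In this case Theorem 2.6, including equality, is due to Bandekar et al. [1, Theorem 3.6], who use the matrix-tree theorem and the Ostrowski–Taussky inequality. For $k=2$, Theorem 2.6 amounts to Minkowski's mixed area inequality for a polygon and its reflection.
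2. Let $b$ generate $\mathbb Z^k$. Following Nilsson, Beukers [4, Proposition 4.3] attaches linearly independent solutions of a hypergeometric system to the lattice points in a translate of $\frac12\operatorname{int}Z$. The rank of this system is $w_b(v)$, by the theorem of Gel'fand, Kapranov and Zelevinsky [4, Theorem 1.1]. This yields Proposition 2.3 for such sets $W$.
3. Similar lattice points index exceptional collections of line bundles in the work of Borisov and Hua [5]. Efimov [10] averages over translates, as we do, in Picard number three.

Thus the inequality for balanced lists is implicit in this literature, although we have not found it stated. The idea of bounding lattice points by a rank comes from there. To our knowledge, the inequality for unbalanced lists, its proof by Brion's theorem, and the equality case for general configurations are new. Unbalanced lists are needed both in Theorem 2.6 and in Theorem 3.3 below.

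## 3. Feasible supports under moment constraints

We fix the moments and draw the support at random. Section 3.1 bounds the probability of feasibility, and Section 3.2 shows that the bound is optimal.

### 3.1. The share of feasible supports

We use the setting of [12]. Let $(X,\mathcal F)$ be a measurable space whose singletons are measurable, let $d\ge1$, and let $\mathbf p\colon X\to\mathbb R^d$ be measurable. Let $P$ be the set of probability measures on $X$, let $P^{\mathbf p}$ be the subset for which $\mathbf p$ is integrable, and let
$$
G(\mathbf q):=\Big\{\mu\in P^{\mathbf p}:\int\mathbf p\,d\mu=\mathbf q\Big\},\qquad\mathbf q\in\mathbb R^d .
$$

**Definition 3.1.** For $x=(x_0,\dots,x_d)\in X^{d+1}$, let
$$
\Delta(x):=\operatorname{co}\{\mathbf p(x_0),\dots,\mathbf p(x_d)\},\qquad V(x):=\operatorname{vol}\Delta(x).
$$
A measure $\mu\in P^{\mathbf p}$ is *nondegenerate* if $\int V\,d\mu^{d+1}>0$. Its *feasible share* at $\mathbf q$ is then
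$$
\rho_\mu(\mathbf q):=\frac{\int V(x)\,1\{\mathbf q\in\Delta(x)\}\,d\mu^{d+1}(x)}{\int V(x)\,d\mu^{d+1}(x)} .
$$
For a $\mu$-integrable map $u\colon X\to\mathbb R^d$, the *zonoid* $Z_\mu(u)$ is the compact convex set with support function $\xi\mapsto\int\langle\xi,u\rangle_+\,d\mu$.

The integrals are finite because a determinant is bounded by the product of the lengths of its columns. Nondegeneracy means that $\mathbf p$ does not lie in an affine hyperplane almost surely.

Suppose that $V(x)>0$ and $\mathbf q\in\Delta(x)$. Then exactly one measure in $G(\mathbf q)$ is concentrated on $\{x_0,\dots,x_d\}$, and it is an extreme point by [12, Theorem 4.6]. Thus $\rho_\mu(\mathbf q)$ is the probability that a volume-weighted random support carries an extreme point of $G(\mathbf q)$.

**Lemma 3.2.** *Let $u\colon X\to\mathbb R^d$ be $\mu$-integrable and $Z:=Z_\mu(u)$. Write $u_i:=u(x_i)$. For every $v\in\mathbb R^d$,*
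$$
\frac1{d!}\int|\det(u_1,\dots,u_d)|\,d\mu^d=\operatorname{vol}Z,
$$
$$
\frac1{d!}\int|\det(u_1,\dots,u_d)|\,1\{v\in\operatorname{cone}(u_1,\dots,u_d)\}\,d\mu^d\ge2^{-d}\operatorname{vol}(Z\cap-Z).
$$

The first formula is known [17].

*Proof.* Suppose that $u$ takes finitely many values. Multiply each value by the measure of the set on which it is taken, and let $b$ be the resulting list. Then $Z=Z(b)$, and the two assertions are (2.1) and Theorem 2.4.

In general, choose simple maps $u^{(j)}\to u$ pointwise with $|u^{(j)}|\le|u|$. Their zonoids converge to $Z$, since the support functions converge uniformly on the unit ball. All integrands are dominated by the integrable function $|u_1|\cdots|u_d|$. Dominated convergence gives the first assertion. The reverse Fatou lemma and Lemma 2.2 give the second. ∎

**Theorem 3.3 (Feasible share).** *Let $\mu\in P^{\mathbf p}$ be nondegenerate, let $\mathbf q\in\mathbb R^d$, and let $Z:=Z_\mu(\mathbf p-\mathbf q)$. Then*
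$$
\rho_\mu(\mathbf q)\ge2^{-d}\,\frac{\operatorname{vol}(Z\cap-Z)}{\operatorname{vol}Z}.
$$
*In particular, $\rho_\mu(\mathbf q)\ge2^{-d}$ if $\mu\in G(\mathbf q)$.*

*Proof.* Put $u_i:=\mathbf p(x_i)-\mathbf q$ and $D_j:=|\det(u_i:i\ne j)|$ for $j=0,\dots,d$. Expanding the determinant with columns $(1,u_i)$ along its first row gives
$$
d!\,V(x)\le\sum_{j=0}^dD_j. \tag{3.1}
$$
We claim that
$$
d!\,V(x)\,1\{\mathbf q\in\Delta(x)\}=\sum_{j=0}^dD_j\,1\{-u_j\in\operatorname{cone}(u_i:i\ne j)\}. \tag{3.2}
$$

Suppose that $V(x)>0$, and let $\lambda_0,\dots,\lambda_d$ be the barycentric coordinates of $\mathbf q$. Cramer's rule gives $D_j=d!\,V(x)|\lambda_j|$. If $\lambda_j\ne0$, then $-u_j=\sum_{i\ne j}(\lambda_i/\lambda_j)u_i$. Since the $\lambda_i$ sum to one, these coefficients are nonnegative exactly when all $\lambda_i\ge0$, that is, when $\mathbf q\in\Delta(x)$. This proves (3.2) in this case.

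Suppose that $V(x)=0$, so the $u_i$ satisfy a nontrivial linear relation whose coefficients sum to zero. If some term on the right of (3.2) were positive, then the linear relation among the $u_i$ would be unique up to a factor and would have coefficients of one sign. This is impossible, so both sides vanish.

We now integrate. By symmetry, all $d+1$ terms on the right of (3.2) have the same integral. In the term $j=0$, fix $x_0$ and apply Lemma 3.2 with $v=-u_0$. This gives
$$
\int V\,1\{\mathbf q\in\Delta\}\,d\mu^{d+1}\ge(d+1)\,2^{-d}\operatorname{vol}(Z\cap-Z).
$$
Likewise, (3.1) gives $0<\int V\,d\mu^{d+1}\le(d+1)\operatorname{vol}Z$. Dividing proves the first claim.

The support functions of $Z$ and $-Z$ differ by $\xi\mapsto\langle\xi,\int\mathbf p\,d\mu-\mathbf q\rangle$. So $Z=-Z$ if $\mu\in G(\mathbf q)$. ∎

In a grid-based method, $\mu$ is a reference measure on the grid and need not satisfy the constraints. The next statement covers this situation. By [12, Proposition 2.2], constants $\alpha,\beta$ as below exist exactly when $\mu$ and $\nu$ have the same smallest face in $P$.

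**Corollary 3.4.** *Let $\mu\in P^{\mathbf p}$ be nondegenerate. If $\nu\in G(\mathbf q)$ satisfies $\alpha\mu\le\nu\le\beta\mu$ for some $0<\alpha\le\beta$, then*
$$
\rho_\mu(\mathbf q)\ge\Big(\frac{\alpha}{2\beta}\Big)^d .
$$

*Proof.* Let $Z:=Z_\mu(\mathbf p-\mathbf q)$ and $Z':=Z_\nu(\mathbf p-\mathbf q)$. Comparing support functions shows that $\alpha Z\subset Z'\subset\beta Z$. Since $Z'=-Z'$, we get $Z\cap-Z\supset\beta^{-1}Z'\supset(\alpha/\beta)Z$. Theorem 3.3 gives the claim. ∎

### 3.2. Optimality

In both examples below, $X=\mathbb R^d$ and $\mathbf p$ is the identity.

**Example 3.5 (No moment vector does better).** Let $N_\delta$ be the centered Gaussian measure with covariance $\delta^2I$, and let
$$
\mu_\epsilon:=(1-\epsilon)N_{\epsilon^2}+\epsilon N_1 .
$$
We show that $\sup_{\mathbf q}\rho_{\mu_\epsilon}(\mathbf q)\to2^{-d}$ as $\epsilon\to0$.

Expand $\mu_\epsilon^{d+1}$ according to the number $j$ of points drawn from $N_1$. The term $j=d+1$ contributes $O(\epsilon^{d+1})$ to the integral of $V$. For $j<d$, bound $d!\,V$ by the product of the edge lengths at a vertex drawn from $N_{\epsilon^2}$. Of these edges, $d-j$ are of order $\epsilon^2$. So the contribution is $O(\epsilon^{j+2(d-j)})=O(\epsilon^{d+1})$.

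The remaining term $j=d$ is of order $\epsilon^d$. Up to an error $o(1)$ that is uniform in $\mathbf q$, we may therefore compute the share with $x_0$ drawn from $N_{\epsilon^2}$ and $x_1,\dots,x_d$ drawn from $N_1$.

Put $y_i:=x_i-x_0$ and $y:=(y_1,\dots,y_d)$. Then $d!\,V=|\det y|$, and $\mathbf q\in\Delta(x)$ implies $\mathbf q-x_0\in\operatorname{cone}y$. Let $\varphi_{x_0}$ be the density of $y$ given $x_0$, and let
$$
c:=\int|\det y|\,\varphi_0\,dy,\qquad\eta(x_0):=\int|\det y|\,|\varphi_{x_0}-\varphi_0|\,dy .
$$
The function $\eta$ is continuous, grows at most polynomially, and vanishes at zero. Hence $\eta_\epsilon:=\int\eta\,dN_{\epsilon^2}\to0$.

The density $\varphi_0$ is invariant under sign changes of the vectors $y_i$. This implies
$$
\int|\det y|\,1\{v\in\operatorname{cone}y\}\,\varphi_0\,dy=2^{-d}c,\qquad v\ne0 .
$$
Since $x_0\ne\mathbf q$ almost surely, we conclude that
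$$
\sup_{\mathbf q}\rho_{\mu_\epsilon}(\mathbf q)\le\frac{2^{-d}c+\eta_\epsilon}{c-\eta_\epsilon}+o(1).
$$
Theorem 3.3 gives the matching lower bound at $\mathbf q=0$.

**Example 3.6 (Other powers of the volume).** Let $d=1$, and replace the weight $V$ by $V^s1\{V>0\}$ with $s\ge0$ and $s\ne1$. Then the feasible share at the mean can be arbitrarily small.

1. For $s<1$, put mass $\epsilon$ at $2/\epsilon$ and mass $(1-\epsilon)/2$ at each of $0$ and $1$. The mean exceeds $1$, so every feasible pair contains $2/\epsilon$. These pairs have total weight $O(\epsilon^{1-s})$, whereas the pair $\{0,1\}$ has weight of order one.
2. For $s>1$, put mass $\epsilon$ at $-1$, mass $\epsilon^2/2$ at $1/\epsilon$, and the remaining mass at $0$. The mean is $-\epsilon/2$, so every feasible pair contains $-1$. These pairs have total weight $O(\epsilon+\epsilon^{3-s})$, whereas the pair $\{0,1/\epsilon\}$ has weight of order $\epsilon^{2-s}$.

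**Remark 3.7 (Summary).** Theorem 3.3 and Example 3.5 show that
$$
\inf_\mu\ \sup_{\mathbf q}\ \rho_\mu(\mathbf q)=2^{-d}\qquad\text{for every }d\ge1,
$$
where $\mu$ ranges over the nondegenerate probability measures on $\mathbb R^d$ with finite mean. This is a volume-weighted selection lemma with the exact constant, and the mean always achieves that constant. Domansky [9] used the same weights for $d\le2$ to write a measure as a mixture of extreme points. We know of no earlier lower bound for the feasible share in general dimension.

## 4. Extreme points of faces

We now fix a finite grid and draw the moments at random. Gale duality turns the average number of extreme points into the ratio studied in Section 2.

**Definition 4.1.** Let $k\ge1$, and let $Y\subset X$ be a set of $n=d+1+k$ points such that $K:=\operatorname{co}\mathbf p(Y)$ has interior points. Let $G_Y(\mathbf q)$ be the set of measures in $G(\mathbf q)$ that are concentrated on $Y$, and let
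$$
e(Y):=\frac1{\operatorname{vol}K}\int_K|\operatorname{ext}G_Y(\mathbf q)|\,d\mathbf q .
$$
Let $A$ be the matrix with columns $(1,\mathbf p(y))$, $y\in Y$. Let $B$ be a $k\times n$ matrix whose rows form a basis of $\ker A$. The list $b=(b_y)_{y\in Y}$ of columns of $B$ is a *Gale dual* of $\mathbf p|_Y$.

The set $G_Y(\mathbf q)$ is a face of $G(\mathbf q)$. For $\mathbf q\in\operatorname{int}K$, it contains a measure with positive mass at every point of $Y$, so it is a polytope of dimension $k$. The list $b$ spans $\mathbb R^k$. It is balanced because the first row of $A$ consists of ones.

For a $(d+1)$-element set $\sigma\subset Y$, we write $\Delta(\sigma)$ and $V(\sigma)$ as in Definition 3.1. The next lemma is standard, see [8, Chapters 4 and 5].

**Lemma 4.2 (Gale duality).** *There is $c>0$ such that $D_{Y\setminus\sigma}=c\,V(\sigma)$ for all $\sigma$, and $w_b(v)=c\operatorname{vol}K$ for all generic $v$.*

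*Proof.* The row spaces of $A$ and $B$ are orthogonal complements. So their complementary maximal minors are proportional up to sign, which is the first claim.

Write $v=Bf$ with $f\colon Y\to\mathbb R$. The kernel of $B$ consists of the functions $h\circ\mathbf p$ with $h$ affine. Hence $v\in\operatorname{cone}(Y\setminus\sigma)$ holds if and only if there is an affine $h$ with $h\circ\mathbf p\le f$ on $Y$ and equality on $\sigma$.

Since $v$ is generic, $f-h\circ\mathbf p$ has at least $k$ nonzero values for every affine $h$. So each lower facet of the polytope $\operatorname{co}\{(\mathbf p(y),f(y)):y\in Y\}$ contains the lifts of exactly $d+1$ points of $Y$. These facets therefore correspond bijectively to the bases $Y\setminus\sigma$ whose cone contains $v$. Their projections $\Delta(\sigma)$ tile $K$, which proves the second claim. ∎

**Theorem 4.3 (Average number of extreme points).** *We have*
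$$
k+1\le e(Y)\le2^k .
$$
*The upper bound is attained if and only if the Gale dual of $\mathbf p|_Y$ is quasi-symmetric. For given $d$ and $k$, such configurations exist if and only if $k\le d+1$.*

*Proof.* The lower bound holds because a $k$-dimensional polytope has at least $k+1$ vertices.

Almost every $\mathbf q$ lies outside the affine hulls of all sets of at most $d$ points of $\mathbf p(Y)$. For such $\mathbf q$, the affine independence criterion [12, Corollary 4.7 (3)] identifies the extreme points of $G_Y(\mathbf q)$ with the sets $\sigma$ for which $V(\sigma)>0$ and $\mathbf q\in\Delta(\sigma)$. Integrating and using Lemma 4.2, we get
$$
e(Y)=\frac{\sum_\sigma V(\sigma)}{\operatorname{vol}K}=\frac{\sum_SD_S}{w_b(v)} \tag{4.1}
$$
for generic $v$. Theorem 2.6 gives the upper bound and its equality case.

A quasi-symmetric list that spans $\mathbb R^k$ has at least two vectors on each of at least $k$ lines. This forces $n\ge2k$, that is, $k\le d+1$. Conversely, let $k\le d+1$. Let $\mathbf p$ map $Y$ onto the vertices of a simplex, taking $k$ of the vertices twice. Then $G_Y(\mathbf q)$ is a product of $k$ segments for every $\mathbf q\in\operatorname{int}K$, so $e(Y)=2^k$. ∎

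The measures in $G_Y(\mathbf q)$ have the form $\nu(\{y\})=\nu_0(\{y\})+\langle b_y,t\rangle$ with $t\in\mathbb R^k$. So the equality condition has a direct meaning: the grid splits into classes such that the moments determine the total mass of each class, and the masses within a class have at most one degree of freedom.

**Example 4.4 (Transportation polytopes).** Let $Y$ be the edge set of a connected bipartite graph with cycle rank $k\ge1$, and let the constraints prescribe the two marginals. The sets $\sigma$ with $V(\sigma)>0$ are the spanning trees, and they all have the same volume [14, Section 12].

Theorem 4.3 says that the transportation polytopes on this graph have at most $2^k$ vertices on average. Equivalently, the number of spanning trees is at most $2^k$ times the normalized volume of the root polytope $K$. For the complete bipartite graph on $3+3$ vertices, $k=4$ and $e(Y)=81/6$.

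Averaging (4.1) over projections gives a statement about Euclidean simplices. Let $\gamma(F,T)$ be the normalized external angle of a polytope $T$ at its face $F$.

**Corollary 4.5 (Mean external angle).** *Let $d,k\ge1$, and let $T$ be a simplex of dimension $d+k$ in $\mathbb R^{d+k}$. With $F$ ranging over the $d$-dimensional faces of $T$,*
$$
\frac1{2^k}\le\frac{\sum_F\operatorname{vol}_d(F)\,\gamma(F,T)}{\sum_F\operatorname{vol}_d(F)}\le\frac1{k+1}.
$$

*Proof.* Let $Y$ be the vertex set of $T$, and let $\mathbf p$ be the orthogonal projection onto a $d$-dimensional subspace. Theorem 4.3 and (4.1) give
$$
(k+1)\operatorname{vol}_d\mathbf p(T)\le\sum_F\operatorname{vol}_d\mathbf p(F)\le2^k\operatorname{vol}_d\mathbf p(T).
$$
Average over all subspaces. By Kubota's formula [15, Section 5.3], the mean volume of the projections of a convex body is a fixed multiple of its $d$th intrinsic volume. This intrinsic volume is $\operatorname{vol}_d(F)$ for $F$, and $\sum_F\operatorname{vol}_d(F)\gamma(F,T)$ for $T$. ∎

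For a tetrahedron, this says that the length-weighted mean of the dihedral angles lies between $\pi/3$ and $\pi/2$, a classical inequality attributed to Pólya.

**Remark 4.6 (Summary).** For a single moment vector and fixed $k$, the face $G_Y(\mathbf q)$ can have on the order of $n^{\lfloor k/2\rfloor}$ extreme points, the maximum allowed by the upper bound theorem [13]. Theorem 4.3 shows that the average is at most $2^k$, independently of the number of constraints and of their form. In geometric terms, the simplices spanned by $d+1+k$ points in $\mathbb R^d$ have total volume at most $2^k$ times the volume of the convex hull.

## 5. Conclusion

Among the supports with the affine independence property, the feasible ones are never rare if supports are weighted by volume and the sampling measure satisfies the constraints. Repeated volume-weighted sampling from a nondegenerate $\mu\in G(\mathbf q)$ finds an extreme point of $G(\mathbf q)$ after at most $2^d$ trials on average, and each trial is checked by solving one linear system. This bound does not depend on the grid size or on the conditioning of the constraints. We have not addressed the cost of the sampling itself.

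Two questions remain open. First, we do not know the optimal upper bound for $e(Y)$ when $k>d+1$, where Theorem 4.3 shows that $2^k$ is not attained.

Secondly, one may ask whether $G_Y(\mathbf q)$ has on average no more faces of any given dimension than the $k$-cube. For $k\le3$ this follows from Theorem 4.3 and Euler's relation, because $G_Y(\mathbf q)$ is a simple polytope for almost every $\mathbf q$. For $k\ge4$ our argument does not decide it. The average face numbers are encoded by the polynomials of flat arrangements, whose log-concavity is studied by Gao and Yuan [11].
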